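# An Overlapping Divide-and-Conquer Solver for Radial Kernel SVMs, with Nearly Linear Running Time on Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer solvers for the kernel support vector machine (SVM) cluster the data and train on each cluster. Their standard error bound degrades with the smallest eigenvalue of the kernel matrix and does not bound the cost of reaching the optimum. We show that a small overlap between clusters gives a guarantee for all data in all dimensions.

For any positive mixture of $J$ Gaussian kernels, we add at most $\eta n$ copies of the $n$ training points and obtain a problem with nested block structure. Solving it and averaging the copies reduces the error of any iterate by a factor $O(\eta)$. This needs a small ridge, which affects the cluster radii only logarithmically.

The result is a randomized algorithm that solves the SVM dual without bias to accuracy $\varepsilon$ in $ndR^2\,\mathrm{poly}(J,\log(nC/\varepsilon))$ exact arithmetic operations. Here $d$ is the dimension, $C$ is the penalty, and $R$ is a *local* numerical rank, measured on balls of $\mathrm{poly}(J,\log(nC/\varepsilon))$ bandwidths. For Gaussian, Laplace, Matérn and rational quadratic kernels of any bandwidth, and data on a fixed compact analytic manifold of dimension $k$, the cost is $nd\log^{O(k)}(nC/\varepsilon)$. The labels and the spacing of the points are arbitrary.

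## 1 Introduction

Training a kernel SVM on $n$ points means solving a quadratic program with a dense $n\times n$ matrix. Hsieh, Si and Dhillon (2014) proposed DC-SVM, which clusters the points, solves one SVM per cluster, and uses the result to initialize a global solver. It was effective on data with thousands of coordinates. Their analysis bounds the squared error of the glued solution by $C^2D(\pi)/\sigma_n$, where $D(\pi)$ is the kernel mass between clusters and $\sigma_n$ is the smallest eigenvalue of the kernel matrix. Two nearly equal points make this bound vacuous, and the final stage still has to solve the whole problem.

This paper asks whether clustering can deliver the global solution at the cost of the local problems. There are three obstacles.

- A hard partition separates nearby points, which changes the kernel norm by an arbitrarily large factor.
- Kernels such as the Laplace kernel act at every length scale, so no single cluster size suits them.
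- A preconditioner for linear systems need not respect the constraints of the SVM.

We address all three by giving points near a cluster boundary several weighted copies. The main results are as follows.

1. **A reduction for arbitrary data (Theorems 2 and 3).** For a positive mixture of $J$ Gaussians with a small ridge, we construct a problem on at most $(1+\eta)n$ copies in which each Gaussian acts only inside clusters of its own scale. One solve of this problem contracts the error by $\eta(1+\eta)$. Measured in bandwidths, the cluster radii are polynomial in $J$, $1/\eta$ and a logarithm. They do not depend on $d$.

2. **A running time bound (Theorem 4).** For the same kernels, accuracy $\varepsilon$ is reached in $ndR^2\,\mathrm{poly}(J,\log(nC/\varepsilon))$ operations, where $R$ is the largest numerical rank of a Gaussian kernel matrix on a ball of that radius. The full kernel matrix may have numerical rank $n$.

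3. **Low-dimensional data (Theorem 5).** For radial kernels satisfying a mild moment condition, the time is nearly linear in the input size $nd$ on a fixed compact analytic manifold. It is $n^{1+o(1)}$ for data of doubling dimension $\delta$ when $\delta\log(d\log n)=o(\log n)$ and $C/\varepsilon$ is polynomial in $n$.

The key step is to construct weights that pass from 0 to 1 across the boundary of an *arbitrary* set of points and almost commute with the kernel matrix. We build them from exponentials of linear functions, using sums and reciprocals.

As in DC-SVM, there is no bias term. Running times count exact real operations, including elementary functions and rounding. The logarithmic factors are large, and we make no claim about practical speed.

Section 2 reviews earlier work. Section 3 treats a single cut and Section 4 the multilevel algorithm. Section 5 bounds the local rank, and Section 6 concludes.

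## 2 Related Work

Partitions have been used for SVM training in the Cascade SVM (Graf et al., 2005), in DC-SVM, and in parallel block minimization (Hsieh et al., 2016). Meister and Steinwart (2016) and Hamm and Steinwart (2022) prove learning rates for machines trained cell by cell. Chen et al. (2017) replace the kernel by a hierarchical one. Our aim is to compute the solution of the original problem.

The closest running time result is due to Gu, Song and Zhang (2025). They solve quadratic programs of low *global* rank in nearly linear time. This gives $n^{1+o(1)}$ time for the Gaussian SVM when $d=O(\log n)$ and the squared radius of the data, in bandwidths, is suitably sublogarithmic. Low global rank fails for narrow Gaussians, and it fails for the Laplace kernel even on an interval. Theorem 4 needs only low local rank. Some condition on the data is necessary: Backurs, Indyk and Schmidt (2017) show that high-accuracy Gaussian SVM training takes almost quadratic time under the Strong Exponential Time Hypothesis.

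Local low rank is the basis of fast kernel summation (Greengard and Strain, 1991; Yang et al., 2003; March et al., 2015), whose complexity is studied by Alman et al. (2020). Schäfer, Sullivan and Owhadi (2021) factor kernel matrices of elliptic Green's functions at well-distributed points in nearly linear time. These works do not treat inequality constraints. Altschuler et al. (2019) and Altschuler and Parrilo (2023) bound the ranks of smooth kernels on manifolds and varieties. The rank estimates in Section 5 are of the same kind.

Several of our tools have classical origins. Windows whose squares sum to one appear in the IMS localization formula (Cycon et al., 1987). Preconditioning through a larger space is the fictitious space method (Nepomnyaschikh, 1991). Conjugating by exponential weights is due to Combes and Thomas (1973). The proof of Lemma 3(b) uses the Fourier method for norm inequalities (Bhatia and Parthasarathy, 2000). We also use ball growing (Awerbuch, 1985), Gaussian hashing (Datar et al., 2004), and the low-treewidth linear programming algorithm of Dong, Lee and Ye (2021).

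## 3 Divide and Conquer with a Single Cut

Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, have labels $y_i\in\{\pm1\}$, and put $Q_{ik}=y_iy_kK(x_i,x_k)$. We solve

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha+\sum_i h_i(\alpha_i).\tag{1}$$

For some $C\ge1$, each $h_i$ is convex and $C$-Lipschitz on a given closed subinterval of $[-C,C]$, and is $+\infty$ outside it. We assume $h_i$ can be evaluated at unit cost. The SVM dual has $h_i(t)=-t$ on $[0,C]$. Support vector regression and quantile regression also have this form.

Until Section 5 the kernel is given as

$$K=\sum_{j=1}^J\mu_jG_{\ell_j},\qquad G_\ell(x,x')=e^{-\|x-x'\|^2/(2\ell^2)},\tag{2}$$

with $\mu_j>0$, $\sum_j\mu_j\le1$ and $\ell_1\ge\dots\ge\ell_J>0$.

Fix $\lambda\in(0,1]$ and let $A=Q+\lambda I$. Let $\alpha^*$ minimize (1) with $Q$ replaced by $A$, so that $f(\alpha^*)\le\min f+\lambda nC^2/2$. We write $\|u\|_A^2=u^*Au$, and $A[V]$ for a principal submatrix.

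A *copy matrix* is a matrix $E$ with $E^TE=I$ in which each row $a$ has exactly one nonzero entry $e_a>0$. If this entry is in column $i=i(a)$, we call $a$ a copy of $i$ and put $x_a=x_i$, $y_a=y_i$. A copy matrix $E$ and a positive definite matrix $\bar A$ form an *$\eta$-lift* of $A$ if

$$|z^T(\bar AE-EA)\alpha|\le\eta\,\|z\|_{\bar A}\|\alpha\|_A\qquad\text{for all }z,\alpha.\tag{3}$$

**Lemma 1.** *An $\eta$-lift satisfies $\|E\alpha\|_{\bar A}\le(1+\eta)\|\alpha\|_A$ and $\|E^Tz\|_A\le(1+\eta)\|z\|_{\bar A}$. An $\eta_1$-lift followed by an $\eta_2$-lift is an $\eta$-lift with $1+2\eta=(1+2\eta_1)(1+2\eta_2)$.*

*Proof.* Put $X=\bar A^{1/2}EA^{-1/2}$ and $Y=\bar A^{-1/2}EA^{1/2}$. Then $X^TY=I$, and (3) says that $\|X-Y\|\le\eta$. For a unit vector $v$ we get $\|Xv\|^2\le1+\eta\|Xv\|$, so $\|X\|\le1+\eta$. The same holds for $Y$, which proves both inequalities. For two lifts, apply them to

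$$A_2E_2E_1-E_2E_1A=(A_2E_2-E_2A_1)E_1+E_2(A_1E_1-E_1A).$$

This gives (3) with constant $\eta_2(1+\eta_1)+\eta_1(1+\eta_2)$. ∎

Copies are needed. Suppose a hard partition separates two nearly equal points with the same label, and $K(x,x)=1$. The difference of their coordinate vectors has squared norm about $2\lambda$ for $A$, and at least $2$ for its block-diagonal part. By Lemma 1, $\eta$ cannot then be small when $\lambda$ is small.

**Divide Step.** Consider a matrix $F+M$ with $F\succeq0$ and $M\succ0$. We will split $M$ and leave $F$ coupled. Let $\Theta$ be a diagonal matrix of angles in $[0,\pi/2]$. The *cut* by $\Theta$ gives each index $a$ a copy of weight $\cos\Theta_a$ and a copy of weight $\sin\Theta_a$, omitting copies of weight zero. Let $U_0$ and $U_1$ be the sets of indices with a cosine copy and a sine copy, respectively. The new matrix is

$$\bar A=EFE^T+\big(M[U_0]\oplus M[U_1]\big).$$

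The quality of the cut is measured by the seminorm

$$\gamma_M(\Theta)=\|M^{-1/2}(M\Theta-\Theta M)M^{-1/2}\|.$$

**Lemma 2.** *If $\gamma=\gamma_M(\Theta)\le1$, the cut is a $2\gamma$-lift of $F+M$.*

*Proof.* Write $z=(u_0,u_1)$, extend both parts by zeros, and let $u=u_0+\mathrm iu_1$. Then $\|u\|_M\le\|z\|_{\bar A}$. Since $EFE^TE=EF$,

$$z^T\big(\bar AE-E(F+M)\big)\alpha=\operatorname{Re}\,u^*(Me^{\mathrm i\Theta}-e^{\mathrm i\Theta}M)\alpha.$$

Let $X=M^{1/2}\Theta M^{-1/2}$, so that $\|X-X^T\|=\gamma$. The Hermitian parts of $\mathrm iX$ and $\mathrm iX^T$ have norm $\gamma/2$. Hence $e^{\mathrm isX}$ and $e^{\mathrm isX^T}$ have norm at most $e^{s\gamma/2}$ for $s\ge0$. Finally,

$$M^{-1/2}(Me^{\mathrm i\Theta}-e^{\mathrm i\Theta}M)M^{-1/2}=e^{\mathrm iX}-e^{\mathrm iX^T}=\mathrm i\int_0^1e^{\mathrm isX}(X-X^T)e^{\mathrm i(1-s)X^T}ds,$$

and the right side has norm at most $\gamma e^{\gamma/2}\le2\gamma$. ∎

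It remains to find angles with small $\gamma_M$. Call a positive vector $w$ *admissible* for $M$ if the matrix with entries $(w_a+w_b)M_{ab}$ is positive semidefinite. Dividing by $2\sqrt{w_aw_b}$ and writing $\phi=\ln w$, this is equivalent to

$$P:=\Big(M_{ab}\cosh\tfrac{\phi_a-\phi_b}2\Big)_{a,b}\succeq0.\tag{4}$$

We say that $N$ has *range* $\ell$ if $N_{ab}=G_\ell(x_a,x_b)H_{ab}$ for some $H\succeq0$ with diagonal entries at most 1. A narrower Gaussian is a wider one times another Gaussian, so $Q$ has range $\ell_1$.

**Lemma 3.**

*(a) Positive constants are admissible. Sums, positive multiples and entrywise reciprocals of admissible vectors are admissible.*

*(b) If $w$ is admissible, then $\gamma_M(\operatorname{diag}\ln w)\le\pi$.*

*(c) Let $M=\lambda I+N$, where $N$ has range $\ell$ and at most $2n$ rows. If $r\ge\ln(2n/\lambda)$ and $v$ is a unit vector, then $w_a=\exp(v^Tx_a/(\ell\sqrt r))$ is admissible.*

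*Proof.* (a) For reciprocals use $1/w_a+1/w_b=(w_a+w_b)/(w_aw_b)$. The other claims are immediate.

(b) Let $g(\omega)=\operatorname{sech}(\pi\omega)$. Then $\int e^{\mathrm i\omega t}g(\omega)d\omega=\operatorname{sech}(t/2)$ and $|g'|\le\pi g$. By (4), the Hermitian matrices $P_\omega=(e^{\mathrm i\omega(\phi_a-\phi_b)}P_{ab})$ are positive semidefinite. The Fourier identity and integration by parts give

$$M=\int P_\omega\, g(\omega)\,d\omega,\qquad\big((\phi_a-\phi_b)M_{ab}\big)_{a,b}=\mathrm i\int P_\omega\, g'(\omega)\,d\omega.$$

By Cauchy–Schwarz, the bilinear form of the second matrix at $(u,\alpha)$ is at most

$$\pi\int(u^*P_\omega u)^{1/2}(\alpha^*P_\omega\alpha)^{1/2}g\,d\omega\le\pi\|u\|_M\|\alpha\|_M$$

in absolute value.

(c) Put $t_a=v^Tx_a/\ell$. Factoring the Gaussian along $v$ gives $N_{ab}=e^{-(t_a-t_b)^2/2}H'_{ab}$, where $H'\succeq0$ has trace at most $2n$. For a standard normal $\omega$,

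$$e^{-t^2/2}\cosh\frac t{2\sqrt r}=e^{1/(8r)}\,\mathbb E\Big[\cos\Big(\frac\omega{2\sqrt r}\Big)e^{\mathrm i\omega t}\Big].$$

Each matrix $(e^{\mathrm i\omega(t_a-t_b)}H'_{ab})$ lies between $0$ and $2nI$. The cosine can be negative only when $|\omega|>\pi\sqrt r$, an event of probability at most $e^{-\pi^2r/2}$. Since $r\ge1$, we obtain $P\succeq(\lambda-2ne^{-r})I\succeq0$. ∎

On a logarithmic scale, a sum is a soft maximum, and a reciprocal turns maxima into minima. Lemma 3 therefore lets us describe unions of polyhedra, with no dependence on the dimension.

Choose some data points as *landmarks*, and assign each $x_i$ to a landmark $p(i)$ within distance $D$. Two landmarks are *adjacent* if their distance is at most $4D$. In particular, each landmark is adjacent to itself.

**Theorem 1.** *Let $\eta\in(0,1]$, $r\ge\ln(16n/(\lambda\eta))$, $W=(20/\eta+2r)\sqrt r$ and $D=W\ell$. For every nonempty set $Z$ of landmarks there are angles $\Theta_i\in[0,\pi/2]$ such that:*

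- *$\Theta_i=\pi/2$ if $p(i)\in Z$;*
- *$\Theta_i=0$ if $p(i)$ is adjacent to no member of $Z$;*
- *$\gamma_{\lambda I+N}(\Theta)\le\eta/2$ for every $N$ of range $\ell$ on at most $2n$ copies, where each copy takes the angle of its data point.*

*Proof.* Put $T=20/\eta$ and $\kappa=T+2r$. For distinct landmarks $p,p'$, let

$$s_{pp'}(x)=\frac1D\Big\langle x-\frac{p+p'}2,\ \frac{p'-p}{\|p'-p\|}\Big\rangle$$

be the signed distance to their bisector, in units of $D$. Define

$$b_p=\Big(e^{-\kappa}+\sum_{p':\,\|p'-p\|>4D}e^{\kappa s_{pp'}}\Big)^{-1},\qquad b=\sum_{p\in Z}b_p,\qquad w=1+\Big(\frac1b+\frac1{e^T-1}\Big)^{-1}.\tag{5}$$

Since $\kappa/D=1/(\ell\sqrt r)$, Lemma 3 shows that $w$ is admissible for $M=\lambda I+N$. Also $1<w<e^T$. So the angles $\Theta^\circ=\frac\pi{2T}\ln w$ lie in $(0,\pi/2)$ and satisfy $\gamma_M(\Theta^\circ)\le\pi^2/(2T)\le\eta/4$. We now perturb them slightly.

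*Case 1: $p(i)=p\in Z$.* Every term in the sum defining $b_p(x_i)$ has $s_{pp'}(x_i)\le-1$. Thus $b\ge e^\kappa/n$ and $T-\ln w\le e^T/b\le e^{-r}$. Set $\Theta_i=\pi/2$.

*Case 2: $p(i)$ is adjacent to no member of $Z$.* Whenever $p$ is not adjacent to $p(i)$, we have $s_{p,p(i)}(x_i)\ge1$, and so $b_p(x_i)\le e^{-\kappa}$. Thus $\ln w\le b\le ne^{-\kappa}\le e^{-r}$. Set $\Theta_i=0$.

*Case 3: all other points.* To make the angle cheap to compute, evaluate (5) using only those $p$ adjacent to $p(i)$ and those $p'$ with $\|p'-p\|\le14D$. The omitted $p$ contribute at most $ne^{-\kappa}$ to $b$. For a retained $p$ we have $\|x_i-p\|\le5D$, so each omitted $p'$ has $s_{pp'}(x_i)\le-2$. Omitting these changes $b_p$ by a factor of at most $1+ne^{-\kappa}$. Differentiation shows that $\ln w$ is 1-Lipschitz both in $b$ and in $\ln b$, so it changes by at most $2e^{-r}$. Let $\Theta_i$ be the resulting angle.

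In every case $|\Theta_i-\Theta_i^\circ|\le e^{-r}$. Since $\|N\|\le2n$,

$$\gamma_M(\Theta-\Theta^\circ)\le4ne^{-r}/\lambda\le\eta/4.\qquad∎$$

We may take every point as a landmark. Then any subset of the data can be split off by an $\eta$-lift, and only points within $4W\ell_1$ of that subset are duplicated.

**Conquer Step.** Given a lift and a current vector $\alpha$, define

$$z(\alpha)=\arg\min_z\ \tfrac12z^T\bar Az-z^T(\bar AE-EA)\alpha+\bar h(z),\qquad\bar h(z)=\sum_ae_a^2\,h_{i(a)}(z_a/e_a).\tag{6}$$

When $\bar A$ is block diagonal, (6) separates into independent problems. For the SVM with $\alpha=0$, these are the subproblems of DC-SVM with the ridge added, except that copy $a$ has target margin $e_a$ and penalty $e_aC$.

**Theorem 2.** *For an $\eta$-lift of $A$ and any $\alpha\in\mathbb R^n$, the vector $\alpha^+=E^Tz(\alpha)$ is feasible for (1), and*

$$\|\alpha^+-\alpha^*\|_A\le\eta(1+\eta)\,\|\alpha-\alpha^*\|_A.$$

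*Proof.* The coordinate $\alpha_i^+=\sum_{i(a)=i}e_a^2(z_a/e_a)$ is a convex combination of feasible values.

Optimality gives $-(A\alpha^*)_i\in\partial h_i(\alpha_i^*)$. By the chain rule, $-EA\alpha^*\in\partial\bar h(E\alpha^*)$. For $\alpha=\alpha^*$, the quadratic part of (6) has gradient $EA\alpha^*$ at $z=E\alpha^*$. Hence $z(\alpha^*)=E\alpha^*$.

Let $\Delta=z(\alpha)-z(\alpha^*)$. Monotonicity of $\partial\bar h$ and (3) give

$$\|\Delta\|_{\bar A}^2\le\Delta^T(\bar AE-EA)(\alpha-\alpha^*)\le\eta\|\Delta\|_{\bar A}\|\alpha-\alpha^*\|_A.$$

Since $\alpha^+-\alpha^*=E^T\Delta$, Lemma 1 completes the proof. ∎

Starting from $\alpha=0$, the first glued solution has relative error at most $\eta(1+\eta)$. For $\eta\le1/2$, repeating the step on the same clusters converges geometrically.

## 4 Divide and Conquer with Multiple Levels

A cut of the whole kernel must be wider than the largest bandwidth $\ell_1$. To obtain smaller clusters, we move the wide Gaussians into $F$ and continue cutting the narrow ones. Lemma 2 shows that $F$ contributes no error.

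**Theorem 3.** *Let $\eta\in(0,1]$ and $r\ge4\ln(4nJ/(\lambda\eta))$. For every data set and every kernel (2), there is an $\eta$-lift of $A$ with at most $(1+\eta)n$ copies in total, of the form*

$$\bar A=\lambda I+\sum_{j=1}^J\ \sum_{V\text{ of level }j}\mu_j\,B_V^T\,G_{\ell_j}[V]\,B_V.\tag{7}$$

*The nodes $V$ form a forest with $J$ levels and have the following properties.*

- *Each node of level $j$ is a set of data points within distance $\rho\ell_j$ of some data point, where $\rho=O(J^2r^{5/2}/\eta^2)$.*
- *Each copy belongs to one leaf. The matrix $B_V$ has nonzero columns only at copies belonging to leaves of the subtree rooted at $V$.*
- *For each level, the rows of all its matrices $B_V$ are orthonormal.*

*Proof.* Put

$$\tau=\frac\eta{4J},\qquad\nu=1+\lfloor\log_4 2n\rfloor,\qquad\eta_0=\frac\eta{4J\nu}.$$

Then $r\ge\ln(16n/(\lambda\eta_0))$. Let $W=O(Jr^{3/2}/\eta)$ be the value in Theorem 1 for $\eta_0$.

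We maintain a set of copies, a partition of them into clusters, and a matrix $\lambda I+F+N$. No cluster contains two copies of one point. During level $j$,

$$N_{ab}=y_ay_b\sum_{l\ge j}\mu_lG_{\ell_l}(x_a,x_b)$$

if $a$ and $b$ share a cluster, and $N_{ab}=0$ otherwise. Thus $N$ has range $\ell_j$. Initially there is one cluster and $F=0$.

At the start of level $j$, put $D=W\ell_j$. Greedily choose landmarks more than $D$ apart, so that every point is within $D$ of one. Declare all clusters *open*. Repeat the following pass until no open cluster remains.

*Growing balls.* Give each landmark a weight equal to the number of open copies assigned to it, and regard all landmarks as unmarked. Pick an unmarked landmark of positive weight. Let $S_t$ be the set of unmarked landmarks within $t$ hops of it in the full adjacency graph. Take the first $t\in\{0,3,6,\dots\}$ with

$$\operatorname{wt}(S_{t+3})\le(1+\tau)\operatorname{wt}(S_t).$$

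Call $S_t$ a *core* and mark $S_{t+3}$. Continue until every landmark of positive weight is marked.

The total weight is at most $2n$, as we verify below, so $t=O(\tau^{-1}\ln2n)$. Distinct cores are at least four hops apart. If $Z$ is the union of the cores, the weight outside $Z$ is at most $\tau\operatorname{wt}(Z)$.

*Cutting.* Use the angles of Theorem 1 on open clusters and the angle 0 on closed ones. The commutator is block diagonal and vanishes on closed clusters. By Lemma 2, this cut is an $\eta_0$-lift. The cosine copies of each open cluster form a new open cluster.

*Separating.* The landmark of each sine copy is adjacent to exactly one core. Split the sine copies of each old cluster according to that core, and declare the resulting clusters closed. Copies attached to different cores have nonadjacent landmarks, so they are more than $2D$ apart. The entries of $N$ that we delete therefore form a matrix of norm at most $2ne^{-2W^2}\le\eta_0\lambda$. The matrices before and after deletion both dominate $\lambda I$. So this step is an $\eta_0$-lift with $E=I$.

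If a pass starts with $m$ open copies, it adds at most $\tau m$ copies and leaves at most $\tau m$ open. Hence a level has at most $\nu$ passes and multiplies the number of copies by at most $(1-\tau)^{-1}$. By induction, the total never exceeds $n(1-\tau)^{-J}\le(1+\eta)n$.

The clusters at the end of level $j$ are its nodes. Each lies within $(4t+5)D$ of the starting landmark of its core, which gives the bound on $\rho$. We now move the $j$th Gaussian from $N$ to $F$. This does not change the matrix.

There are at most $2J\nu$ lifts in all, and $(1+2\eta_0)^{2J\nu}\le e^\eta\le1+2\eta$. By Lemma 1, their composition is an $\eta$-lift.

Finally, later cuts act on $F$ by $F\mapsto EFE^T$. Let $a$ be a copy in a node $V$, and let $a'$ be a final copy descended from it. Set $(B_V)_{aa'}$ equal to $y_a$ times the product of the cut weights from $a$ to $a'$, and set all other entries to zero. This gives (7). The rows at one level have disjoint supports, and they have unit norm because $\cos^2+\sin^2=1$. ∎

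For a single Gaussian, (7) is block diagonal. In any dimension, the SVM then reduces to logarithmically many rounds of independent problems on balls of polylogarithmically many bandwidths. For mixtures, the blocks are coupled along the forest.

**Local rank.** Let $\varepsilon\in(0,1)$ and $L=\ln(4nJC/\varepsilon)$. Let $c$ be a sufficiently large absolute constant. The *local rank* $R$ is the largest number of eigenvalues exceeding $e^{-cL}$ of any matrix $G_{\ell_j}[V]$, where $j\le J$ and $V$ is a set of data points within distance $cJ^2L^{5/2}\ell_j$ of one data point. The algorithm does not need to know $R$.

From now on we set

$$\lambda=\frac\varepsilon{nC^2},\qquad\eta=\frac14,\qquad r=\lceil c_1L\rceil,\qquad\zeta=e^{-r}.$$

The absolute constant $c_1$ is fixed in the proof of Theorem 4, and $c$ is chosen after it. The notation $\tilde O$ hides polynomials in $J$ and $L$.

**Lemma 4.** *With probability at least $0.95$, in time $\tilde O(ndR^2)$ we can construct the lift (7) and a matrix $U$ such that*

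$$0\preceq\bar A-\lambda I-UU^T\preceq n\zeta^2I.$$

*Each node $V$ owns at most $\min(2R,|V|)$ columns of $U$, and these are supported on the copies in its subtree.*

*Proof.* The Gaussian matrix on the landmarks of one level has off-diagonal entries at most $e^{-W^2/2}\le1/(2n)$. All its principal submatrices therefore have eigenvalues at least $1/2$. So each ball in the definition of $R$ contains at most $R$ landmarks.

To find landmarks within distance $14D$ of a point, use the hashing scheme of Datar et al. (2004). Let $k=\lceil\log_2n\rceil$ and $s=28kD$. A key consists of $k$ independent values $\lfloor(g^Tx+o)/s\rfloor$, with $g$ standard Gaussian and $o$ uniform in $[0,s]$. Points within distance $14D$ share a key with probability at least $1/2$. Points farther apart than $2s$ do so with probability at most $2^{-k}$. With $O(L)$ tables per level, every close pair collides in some table, except with total probability $0.01$.

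Scan the points and store only landmarks in the tables. In each table, a point meets at most $R$ landmarks within distance $2s$, and on average at most one beyond that distance. By Markov's inequality, the landmarks and their neighbor lists are found in time $\tilde O(ndR)$ with the stated probability. Each grown ball then costs $O(R^2)$, and each angle in Theorem 1 costs $O(dR^2)$.

On each matrix $G_{\ell_j}[V]$, run Cholesky factorization with the largest diagonal entry as pivot, until all residual diagonal entries are at most $\zeta^2$. We bound the number of pivots by a determinant argument, as in DeVore et al. (2013). If there were $2R$ pivots, their principal submatrix would have determinant greater than $\zeta^{4R}$. By the definition of $R$, this determinant is at most $(ne^{-cL})^R$. Choosing $c$ with $ne^{-cL}\le\zeta^4$ gives a contradiction.

The factorization costs $O(|V|(R^2+Rd))$. Its residual is positive semidefinite with norm at most $n\zeta^2$. Multiply each factor by $\sqrt{\mu_j}B_V^T$ and collect the columns in $U$. Orthonormality of the rows and $\sum_j\mu_j\le1$ give the error bound. ∎

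**Prediction from nearby clusters.** The conquer step also needs the product $Q\alpha$. For each level, apply the same factorization to the points assigned to each landmark. Project their feature vectors onto the span of the pivots' feature vectors, which moves each by at most $\zeta$. Their contribution to the decision function becomes a combination of at most $2R$ kernel functions.

At a point $x$, keep only the at most $R$ landmarks within distance $2D$. Every omitted data point is more than $D$ from $x$, so its Gaussian kernel value is at most $\zeta$. For feasible $\alpha$, this evaluates $\sum_iy_i\alpha_iK(x_i,x)$ with error at most $2nC\zeta$. When $x$ is a training point, the required landmarks are in the neighbor lists already built. So $Q\alpha$ is computed to this entrywise accuracy in time $\tilde O(ndR^2)$.

**Solving the lifted problem.** We use the following case of Theorem 1.1 of Dong, Lee and Ye (2021).

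> Consider $\min\{a^Tx:\ Hx=b,\ x\in[0,1]^m\}$, where $H$ has full row rank and some feasible point lies in $[1/4,3/4]^m$. Join two rows of $H$ when some column is nonzero in both. Given a tree decomposition of this graph of width $t$, and $\xi\in(0,1/2]$, a feasible point with objective error at most $\xi\|a\|_2\sqrt m$ can be found in expected time $mt^2\,\mathrm{polylog}(m/\xi)$.

We reduce to this result by piecewise linear approximation, in the spirit of Hochbaum and Shanthikumar (1990).

**Lemma 5.** *For $\|g\|\le e^{O(L)}$, the function*

$$\tfrac12z^T(\lambda I+UU^T)z-g^Tz+\bar h(z)$$

*can be minimized to additive error $\zeta^2$ in expected time $\tilde O(nR^2)$.*

*Proof.* Introduce $v=U^Tz$. The objective becomes a sum of $O(nJ)$ convex functions of one variable, subject to these linear equations. Feasible points satisfy $\|z\|\le C\sqrt n$, and $\|U\|^2\le n$, so $\|v\|\le nC$. Put $\Gamma=8nC$.

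Given a feasible point, let each coordinate of $z$ range over its domain. Let each coordinate of $v$ range within $\Gamma$ of its current value. All summands are $e^{O(L)}$-Lipschitz on these intervals.

Consider a summand $\varphi$ with current argument $s$ and interval $[s-\Gamma_-,s+\Gamma_+]$. Let $\tilde\varphi\ge\varphi$ be its piecewise linear interpolant at $s$ and at the points $s\pm2^{-k}\Gamma_\pm$, $0\le k\le q$. We claim that every allowed displacement $\Delta$ satisfies

$$\tilde\varphi(s+\Delta/2)-\varphi(s)\le\tfrac12\big(\varphi(s+\Delta)-\varphi(s)\big)+2^{-q}e^{O(L)}.\tag{8}$$

By symmetry take $\Delta>0$. If $\Delta<2^{-q}\Gamma_+$, use the Lipschitz bound. Otherwise there is an interpolation point $s+b$ with $\Delta/2\le b\le\Delta$, and convexity gives

$$\frac{\tilde\varphi(s+\Delta/2)-\varphi(s)}{\Delta/2}\le\frac{\varphi(s+b)-\varphi(s)}b\le\frac{\varphi(s+\Delta)-\varphi(s)}\Delta.$$

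Apply (8) to the displacement from the current point to the optimum. It shows that minimizing the interpolated objective halves the optimality gap, up to an additive $2^{-q}e^{O(L)}$. So $q=O(L)$ and $O(L)$ repetitions suffice, each solved to accuracy $\zeta^2/8$.

Write the interpolated problem as a linear program. Each linear piece gets a variable in $[0,1]$, the fraction of that piece traversed outward from $s$. By convexity, the cheapest way to produce a given displacement has exactly the interpolated cost.

The equations have full row rank, because the pieces of each coordinate of $v$ occur in its own equation only. For an interior point, set all pieces of $z$ to $1/2$. The required displacement $\Delta$ of a coordinate of $v$ then has $|\Delta|\le\Gamma/4$. It is obtained by setting its right and left pieces to $\frac12\pm\frac\Delta{2\Gamma}$.

For each node, form a bag containing the equations owned by that node and its ancestors. Each variable occurs only in equations of a single bag. After joining the roots by an empty bag, we have a tree decomposition of width at most $2JR$. There are $\tilde O(n)$ variables, so the cited theorem gives the bound. ∎

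> **Algorithm 1: Overlapping divide and conquer**
>
> **Input:** data, kernel (2), functions $h_i$, accuracy $\varepsilon$.
>
> 1. Build the lift $E$ and the matrix $U$ by Lemma 4.
> 2. Choose any feasible $\alpha$.
> 3. Repeat $O(L)$ times:
>    - Approximate $A\alpha$ by prediction from nearby clusters.
>    - Form $g=(\lambda I+UU^T)E\alpha-EA\alpha$ with this approximation.
>    - Compute $z$ by Lemma 5, and set $\alpha\leftarrow E^Tz$.
>
> **Output:** $\alpha$.

**Theorem 4.** *For every data set and every kernel (2), with probability at least $0.9$, Algorithm 1 returns a feasible $\alpha$ with $f(\alpha)\le\min f+\varepsilon$ within*

$$n\,d\,R^2\,(JL)^{O(1)}$$

*exact arithmetic operations, where $L=\ln(4nJC/\varepsilon)$ and $R$ is the local rank.*

*Proof.* The time and probability bounds follow from Lemmas 4 and 5 and Markov's inequality. In the following error estimates, the constants in $O(L)$ do not depend on $c_1$.

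Let $\tilde A=\lambda I+UU^T$, and let $\tilde z$ be the exact minimizer in Lemma 5. Strong convexity gives $\|z-\tilde z\|\le\zeta\sqrt{2/\lambda}$.

By its optimality conditions, $\tilde z$ also minimizes the problem with matrix $\bar A$ and linear coefficient $g+(\bar A-\tilde A)\tilde z$. This vector differs from $(\bar AE-EA)\alpha$ by at most $e^{O(L)}\zeta$. The minimizer is $(1/\lambda)$-Lipschitz in the linear coefficient. Hence $\|z-z(\alpha)\|\le e^{O(L)}\zeta$.

Every iterate is feasible, and Theorem 2 shows that one iteration gives

$$\|\alpha_{\rm new}-\alpha^*\|_A\le\tfrac5{16}\|\alpha-\alpha^*\|_A+e^{O(L)}\zeta.$$

The initial error is $e^{O(L)}$. Since $A\succeq\lambda I$, the function $f$ is $e^{O(L)}$-Lipschitz in $\|\cdot\|_A$ on the feasible set. For a large enough $c_1$, after $O(L)$ iterations,

$$f(\alpha)\le f(\alpha^*)+\varepsilon/2\le\min f+\varepsilon.\qquad∎$$

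**Identifying support vectors.** Every exact minimizer $\alpha^\circ$ of (1) satisfies $\frac12\|\alpha-\alpha^\circ\|_Q^2\le f(\alpha)-\min f$. So the decision function of $\alpha$ is within $\sqrt{2\varepsilon}$ of the exact one throughout $\mathbb R^d$. For the SVM, a margin above $1+\sqrt{2\varepsilon}$ implies $\alpha_i^\circ=0$, and a margin below $1-\sqrt{2\varepsilon}$ implies $\alpha_i^\circ=C$.

## 5 Running Time on Low-Dimensional Data

**Kernels.** By Schoenberg (1938), a continuous radial kernel that is positive semidefinite in every dimension and has $K(x,x)=1$ is of the form

$$K(x,x')=\int e^{-t\|x-x'\|^2}d\mu(t)$$

for a probability measure $\mu$. We assume that

$$\int(t^a+t^{-a})\,d\mu(t)<\infty\quad\text{for some }a>0.\tag{9}$$

This holds for the Gaussian kernel (a point mass), the Laplace and Matérn kernels (inverse gamma laws), and the rational quadratic kernels (gamma laws). Approximations of the following kind are standard; see Beylkin and Monzón (2010).

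**Lemma 6.** *Under (9), for every $\xi\in(0,1/2)$, $K$ is uniformly within $\xi$ of a kernel (2) with $J=O(\log^2(1/\xi))$.*

*Proof.* By Markov's inequality, all but $\xi/2$ of the mass of $\mu$ lies in $O(\log(1/\xi))$ intervals $[T,2T)$. Discard the rest. On such an interval, expand $t\mapsto e^{-ts}$ about $3T/2$ to degree $q-1$. For all $s\ge0$, the error is at most $(Ts/2)^qe^{-Ts}/q!\le2^{-q}$. Replace $\mu$ on the interval by a Gauss quadrature rule with at most $q$ nodes, which has positive weights and is exact for these polynomials. The total error is at most $\xi/2+2^{1-q}$. Take $q=O(\log(1/\xi))$. ∎

The quadrature rule depends only on the kernel and the accuracy, and we regard it as given. Changing the bandwidth rescales its nodes and leaves $J$ unchanged.

**Data.** For $\beta\ge1$, a *$\beta$-patch* of dimension $k\ge1$ is the image of a smooth map $\Phi$ from the unit ball of $\mathbb R^k$ to $\mathbb R^d$ such that

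$$\|\Phi(u)-\Phi(u')\|\ge\|u-u'\|/\beta,\qquad\|\partial_v^q\Phi\|\le\beta^qq!$$

for all unit directions $v$ and all $q\ge1$. Every compact real-analytic submanifold is covered by finitely many such patches. Patches may intersect.

The data have *doubling dimension* at most $\delta$ if, as a metric space, each of their balls is covered by $2^\delta$ balls of half the radius.

**Theorem 5.** *Fix a radial kernel satisfying (9), with its quadrature rules given, and use it at any bandwidth. Let $L=\ln(4nC/\varepsilon)$. With probability at least $0.9$, problem (1) is solved to additive error $\varepsilon$ within the following numbers of exact arithmetic operations.*

*(a) If the data lie on $m$ $\beta$-patches of dimension $k$:*
$$n\,d\,m^2(\beta L)^{O(k)}.$$

*(b) If the data have doubling dimension at most $\delta$, where $\delta\ge1$:*
$$n\,d\,\exp O\Big(\delta\ln L+\sqrt{\delta L\ln(d+1)}\Big).$$

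*The implied constants depend only on the fixed kernel, and not on the bandwidth or on $d$.*

*Proof.* Apply Lemma 6 with $\xi=\varepsilon/(2n^2C^2)$. This changes $f$ by at most $\varepsilon/4$ and gives $J=O(L^2)$. Apply Theorem 4 with accuracy $\varepsilon/2$.

It remains to bound $R$. Let $V$ lie in a ball of radius $\rho\ell$ about a data point, where $\rho=L^{O(1)}$. Suppose its feature vectors for $G_\ell$ all lie within $e^{-L'}$ of a subspace of dimension $R'$. Then at most $R'$ eigenvalues of $G_\ell[V]$ exceed $ne^{-2L'}$. So it suffices to find such a subspace for a suitable $L'=O(L)$.

(a) Use the feature map $x\mapsto e^{\mathrm i\omega^Tx/\ell}$ into $L^2$ of a standard Gaussian vector $\omega$. Fix a patch and put $\ell'=\min(\ell,1)$. The preimage of $V$ has diameter at most $2\beta\rho\ell'$. Along a line, the curve $\chi(t)=\Phi(u+t\ell'v)/\ell$ satisfies $\|\chi^{(s)}\|\le\beta^ss!$ for all $s\ge1$.

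By Faà di Bruno's formula, the $q$th derivative of $e^{\mathrm i\omega^T\chi(t)}$ is a sum over the at most $q^q$ partitions of a $q$-element set. Up to a factor of modulus one, each term is a product of at most $q$ Gaussian variables $\omega^T\chi^{(s)}$ whose orders $s$ sum to $q$. By Hölder's inequality, its $L^2$ norm is at most $(2q)^{q/2}\beta^qq!$.

Consequently, on a parameter ball of radius $\sigma\ell'$, the Taylor polynomial of degree $q-1$ has error at most $(\sqrt2\,\beta q^{3/2}\sigma)^q$. Take $q=\lceil L'\rceil$ and $\sigma=1/(4\beta q^{3/2})$, so that the error is at most $e^{-L'}$. Each Taylor polynomial takes values in a space of dimension at most $q^k$. At most $(1+4\beta\rho/\sigma)^k$ balls, centered in the preimage, cover it. Summing over balls and patches gives $R\le m(\beta L)^{O(k)}$.

(b) We use the clustered expansion of Yang et al. (2003). For $s>0$, cover $V$ by $(2\rho e^s)^\delta$ balls of radius $e^{-s}\ell$. In one ball, take the center as origin and $\ell$ as the unit of length. A feature map is

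$$x\mapsto e^{-\|x\|^2/2}\bigoplus_{t\ge0}x^{\otimes t}/\sqrt{t!}.$$

The components with $t<q$ lie in a space of dimension at most $(d+1)^{q-1}$. The remaining components have total norm at most $\|x\|^q\le e^{-sq}$.

Closeness to a subspace of a given dimension depends only on the Gram matrix. So we may transfer these subspaces to one feature space and add them. Choose $q=\lceil\sqrt{\delta L'/\ln(d+1)}\rceil$ and $s=L'/q$. Then

$$\ln R\le\delta\ln(2\rho)+2\sqrt{\delta L'\ln(d+1)}.\qquad∎$$

## 6 Conclusions

For positive mixtures of Gaussian kernels, duplicating a small fraction of the points turns divide and conquer into a geometrically convergent SVM solver, on any data and in any dimension. Its cost depends on the numerical rank of Gaussian kernel matrices on local balls, even when the full matrix has full numerical rank. For the standard radial kernels on a fixed compact analytic manifold, this cost is nearly linear in the size of the input.

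The running time bound gives no improvement when the local rank is comparable to $n$. It remains open whether $R^2$ can be reduced to $R$, how much finite precision the algorithm needs, and whether the overlaps can be made narrow enough for practical use.
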